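# Redundancy in 2CNF Formulae: Minimal Strongly Connected Subgraphs in Expected Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of finding an irredundant equivalent subset (I.E.S.) of a 2CNF formula. The cycles of the formula lead to a classical graph problem: finding an inclusion-minimal strongly connected spanning subgraph. For $n$ vertices and $m$ arcs, the best established bound we know of is $O(m+n\log n)$. We give a Las Vegas algorithm taking expected time $O(m+n)$ on a word RAM, and a deterministic algorithm taking time $O(m+n\alpha(n))$. It follows that an I.E.S. of a consistent 2CNF formula can be found in expected linear time plus four transitive reductions of acyclic graphs of linear size. Conversely, transitive reduction of an acyclic graph is a special case of the problem.

## 1 Introduction

Liberatore [Lib05] analyzed the redundancy of 2CNF formulae and identified cycles as the main source of difficulty. For consistent formulae, finding a smallest I.E.S. and deciding whether a clause is in some I.E.S. are polynomial without cycles and NP-hard with them. He also gave $O(nm)$ algorithms for checking redundancy, and for finding the I.E.S. of a consistent acyclic formula that implies no literal. Here $n$ is the number of variables and $m$ the number of clauses.

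In this paper we consider the problem of finding *some* I.E.S. Testing the clauses one at a time takes time $O(m^2)$. The tests cannot be done together, because removing a redundant clause may make another one necessary. We show that, for this problem, cycles cost only linear time.

The central case is a set of implications that make all variables equivalent. Its I.E.S.'s are the *minimal strongly connected spanning subgraphs* of a directed graph: those from which no arc can be removed without losing strong connectivity.

Gibbons, Karp, Ramachandran, Soroker and Tarjan [GKR+91] find such a subgraph in time $O(m+n\log n)$. Han, Kelsen, Ramachandran and Tarjan [HKRT95] proved this bound tight for that algorithm. They reached linear time for the two undirected analogues, 2-edge-connectivity and biconnectivity, but not for the directed problem. A linear-time algorithm had been announced earlier by Simon [Sim90]. Errors in it have been reported [DB05]; we have not re-examined it, and we know of no accepted proof of a bound below $O(m+n\log n)$.

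Our results are the following. Times refer to a word RAM with words of logarithmic length, and $\alpha$ is the inverse Ackermann function.

1. A minimal strongly connected spanning subgraph can be found deterministically in time $O(m+n\alpha(n))$ (Theorem 1).

2. It can be found in expected time $O(m+n)$ by a randomized algorithm whose output is always correct (Theorem 2). This is the main result.

3. An I.E.S. of a consistent 2CNF formula can be found within either bound, plus four transitive reductions of acyclic graphs with $O(n)$ vertices and $O(m+n)$ arcs (Theorem 3).

We do not obtain a deterministic linear bound. We also do not treat inconsistent formulae, whose I.E.S.'s are the minimally unsatisfiable subsets studied in [KC26].

The graph algorithm takes an ear decomposition apart in an order in which each decision reduces to finding a sink or a source among the arcs already kept. Apart from tests of membership in disjoint sets, this takes linear time. Exact tests of this kind have an inverse-Ackermann lower bound in general [KST02], so we allow occasional errors on small sets. A single error may leave a long chain of redundant arcs. We prove that these chains have enough structure to be removed in a constant number of further passes.

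Several ingredients are standard. Growing a set by absorbing cycles comes from the algorithms for optimum branchings [Tar77]. Small sets are represented as Bloom filters [Blo70], and treating small and large sets separately is as in [GT85]. Splitting the problem along strongly connected components goes back to [MT69], and separating the clauses that contain implied literals to [Lib05].

## 2 Preliminaries

### 2.1 Formulae

A 2CNF formula is a set of non-tautological clauses of one or two literals.

**Definition 1 ([Lib05])** *An I.E.S. of $\Pi$ is a subset of $\Pi$ that is equivalent to $\Pi$ and has no proper subset equivalent to $\Pi$.*

The implication graph of $\Pi$ has the arcs $\neg a\to b$ and $\neg b\to a$ for each clause $a\vee b$. A unit clause $a$ is read as $a\vee a$. We write $x\leadsto y$ if there is a path, possibly empty, from $x$ to $y$.

**Property 1 (see [APT79] and [Lib05, Section 2.1])** *Let $\Pi$ be consistent. Then $\Pi\models a$ if and only if $\neg a\leadsto a$. For literals $a,b$ on different variables, $\Pi\models a\vee b$ if and only if $\Pi\models a$, or $\Pi\models b$, or $\neg a\leadsto b$.*

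### 2.2 Graphs

Graphs are directed, and spanning subgraphs are identified with their sets of arcs. An arc goes from its *tail* to its *head*. A *sink* of a set of arcs $M$ is a strongly connected component of $M$ that no arc of $M$ leaves. A *source* is one that no arc of $M$ enters.

**Definition 2** *An arc of a strongly connected graph is a bridge if its removal destroys strong connectivity.*

An arc is a bridge exactly when it is the only arc leaving some set of vertices. It then belongs to every strongly connected spanning subgraph, and is a bridge of each of them. A strongly connected graph is minimal when all its arcs are bridges.

**Property 2 ([ILS12])** *All bridges of a strongly connected graph can be found in linear time.*

**Property 3 ([Tar75, SS05])** *A sequence of $t$ union and find operations on $d$ elements can be performed on line within both of the bounds $O((t+d)\alpha(d))$ and $O(t+d\log^* d)$.*

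### 2.3 Ears

Let $G$ be strongly connected, and fix a vertex $\rho$. The union of a spanning tree directed towards $\rho$ and one directed away from $\rho$ is strongly connected. After $O(m+n)$ steps we may therefore assume that $G$ has at most $2n$ arcs.

The arcs of $G$ can be partitioned in linear time into a sequence of paths and cycles, called *ears*. At first only $\rho$ is visited. To form an ear, take an unused arc whose tail is visited, and continue along the tree directed towards $\rho$ until a previously visited vertex is met. Every vertex other than $\rho$ is an inner vertex of exactly one ear. Each end of an ear is $\rho$ or an inner vertex of an earlier ear.

## 3 Pruning a Strongly Connected Graph

This section describes a procedure that we call a *pass*. Its input is a strongly connected graph $G$ with at most $2n$ arcs and a set $M$ of arcs that must be kept. It has a parameter $g=2^h$, with $h\ge1$.

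The pass builds a set $K$ of kept arcs, initially $M$. Every arc, including those of $M$, is *pending* at first and is *decided* later. Only pending arcs are added to $K$. A decided arc outside $K$ is *rejected*.

Two searches add arcs to $K$. The *forward* search ensures that every vertex reaches $\rho$. The *backward* search is the same procedure on the reversed graph, with its own data structures. Each search has one operation, *releasing* an arc. Informally, releasing an arc tells the search that it can no longer count on that arc being available later.

### 3.1 The Order of Decisions

The ears are processed from the last to the first, each in two steps:

1. release its arcs in the forward search, from the first to the last;
2. decide its remaining pending arcs, from the last to the first.

To *decide* an arc, we release it in the backward search and then declare it decided.

During Step 1 the forward search may call for a *shortcut* from $f$ to $f'$. These are two pending arcs that it has already released, with $f$ before $f'$ in the current ear. The shortcut decides all pending arcs from $f$ included to $f'$ excluded, from the last to the first. In particular, it never decides the arc that the forward search is currently releasing.

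NOTATION: for a pending arc $e$, the vertex $q(e)$ is the head of the closest pending arc before $e$ in its ear. If there is no such arc, $q(e)$ is the first vertex of the ear.

The order of the ears gives the following property.

**Property 4** *While the forward search releases $e$, the head of $e$ is $\rho$ or the tail of an arc that this search has not released. While the backward search releases $e$, the vertex $q(e)$ is $\rho$ or the head of an arc that this search has not released.*

### 3.2 Trees and Cores

We describe a search in its own orientation. For the backward search, tails and heads are exchanged, and so are "leaving" and "entering".

A search keeps a forest on the vertices. Each vertex has a rank, which is smaller than the rank of its parent. Parents never change once set. A vertex counts as a descendant of itself.

The vertex $\rho$ has infinite rank, has no parent and never acts. By a *root* we mean any other vertex without a parent. Vertices of rank less than $h$ are *low*. The other vertices, except $\rho$, are *high*.

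The search also keeps two independent partitions of the vertices, into *low cores* and into *high cores*. Each core has a *leader* and a *list* of arcs. Initially the cores of both partitions are single vertices, and the list of a vertex contains all arcs leaving it. A low root works with its low core and a high root with its high core; it is always the leader of that core. A root may also *hold* one arc, taken out of its list.

The two partitions differ in how membership is tested.

**High cores.** The test is exact. We use Property 3 with the high vertices as elements. When a low vertex is merged into the core of a high root, it gets a pointer to that root.

**Low cores.** Every vertex has an independent uniform color out of $w=\Theta(\log n)$ colors. A core stores the set of colors of its members in one word. A vertex is *reported* to be in the core if its color is in this set. Tests and merges take constant time. A member is always reported, but a nonmember may be reported too.

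To *promote* a low root is to set its rank to $h$, drop the arm it holds from its possession, and make it active, now with its high core. A low root is promoted as soon as its rank reaches $h$, or the out-degrees in $G$ of the members of its core add up to $g$ or more. Two further causes of promotion appear below.

A search can start in two ways.

**Rough start.** Every vertex other than $\rho$ is a root. Its rank is $h$ if its out-degree is at least $g$, and $0$ otherwise.

**Exact start.** One vertex is chosen in each sink of $M$ not containing $\rho$. These vertices are the roots, and have rank $h$. Every other vertex except $\rho$ has rank $0$. Its parent is a vertex that it reaches in $M$, either a root or $\rho$. Such a search never has low roots.

A root is *active*, *resting* on an arc, or *waiting* for another root. Initially each root rests on the first arc of its list.

### 3.3 Releasing an Arc

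A root $A$ *follows* an arc with head $x$ by climbing through $y=x,\ \mathrm{parent}(x),\ldots$ until one of the following cases applies. They are tried in this order.

1. The rank of $y$ exceeds that of $A$. Then $A$ is *linked*: $y$ becomes its parent.

2. The vertex $y$ is reported to be in the core of $A$. Then $A$ *absorbs* the cores, in the partition it works with, whose leaders were passed before $y$. These cores are merged into its own and their lists are appended to its list. The followed arc is deleted from the list.

3. The vertex $y$ is a root of the same rank as $A$. Then $A$ is linked to $y$, and the rank of $y$ grows by one.

4. The vertex $y$ is a root of smaller rank. Then $A$ waits for $y$. It becomes active again when $y$ is linked or the rank of $y$ changes.

When $A$ is linked, the arc it holds, if any, is appended to its list.

To release $e$, we mark it as released and activate the roots resting on it. There are at most two, one for each partition. Active roots then make steps, in any order, until none is active.

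In a step, a root $A$ first moves the arc it holds to the end of its list, if that arc has been decided. It then examines the first item of its list.

**(a)** A rejected arc is deleted.

**(b)** If the item is a pending arc not released in this search, $A$ rests on it.

**(c)** If the item is a pending released arc, $A$ removes it from the list and holds it. If $A$ now has two arcs, let $f$ be the earlier in the ear and $f'$ the later. Then $A$ calls for the shortcut from $f$ to $f'$, keeps holding $f'$, and appends $f$ to its list.

There is one exception. If $A$ is low and the shortcut would decide at least $g$ arcs, we first check whether the tail of $f$ is a descendant of $A$. This takes $O(h)$ steps of climbing. If it is not, $A$ is promoted and no shortcut is made.

**(d)** A decided arc of $K$ is followed. So is a copy or a virtual arc created in the next case.

**(e)** The list is empty. If $A$ holds an arc $f$ whose head is not reported to be in its core, then $A$ adds $f$ to $K$, unless it is already there, and puts a *copy* of $f$ in its list. A low root does this at most once for each arc. In all other situations a low root is promoted, while a high root puts in its list a *virtual arc* from $A$ to $q(e)$.

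The backward search has at most one pending released arc at any time, so it never calls for a shortcut.

A shortcut called for by $A$ is *false* if the tail of $f$ is not a descendant of $A$ at that time. The pass ends with a repair. Let $Q$ contain the arcs decided by those shortcuts for which the tail of $f$ is not a descendant of $A$ even in the final forest. These shortcuts are found in linear time by numbering the forest in preorder. The output of the pass is $K\cup Q$.

### 3.4 Correctness

For each search, let $H$ consist of the arcs of $K$, in the orientation of the search, and of its virtual arcs. The first lemma holds whatever errors the tests make.

**Lemma 1** *In $H$, every vertex reaches its parent and every leader reaches all members of its core. Between two releases, every vertex reaches $\rho$ or the tail of an unreleased arc.*

*Proof.* The first claim holds at the start. A followed arc is in $H$ and has its tail in the core of $A$. By induction, $A$ reaches its head $x$, the ancestors of $x$, and the members of the cores they lead. Links and absorptions therefore preserve the claim.

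Between releases, every root rests or waits. A waiting root reaches a root of smaller rank. A resting root reaches the tail of the unreleased arc it rests on. □

We now delimit the effect of errors. Testing $y$ against a low core *compares* $y$ with every member other than $y$. A vertex is *tainted* if it is ever compared with a vertex of its own color. In a given search, a vertex is *dirty* if it ever lies in a low core containing a tainted vertex. A vertex is *suspect* if it has a dirty descendant at some time when it is a low root. A root is *reliable* if it is high or not suspect.

**Definition 3** *A core is sound if:*

1. *the parent of every member other than the leader is a member;*
2. *every arc of $G$ or virtual arc leaving the core is rejected, in the list, or held by the leader.*

By the first condition, all members of a sound core are descendants of its leader.

**Lemma 2** *The core of a reliable root is sound, and its membership tests are correct. When it absorbs, all vertices passed in the climb enter its core, and the last of them, if there is one, was a leader.*

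*Proof.* The initial cores are sound, and only an absorption could destroy soundness. Consider an absorption in which the test is correct, and in which the core of $A$ and the cores of all passed vertices are sound.

Starting from a passed vertex, the climb stays in the core of that vertex until it reaches the leader. The climb ends in a different core, so this leader is passed as well. Hence all passed vertices are absorbed, and the last one is a leader. The first condition holds for the merged core. So does the second, because the head of the deleted arc is now a member. This proves the lemma for high cores.

A wrong test on a low core taints one of its members. A low core without dirty members has therefore been built by correct tests only. By induction, its members are descendants of its leader.

Now let $A$ be low and not suspect. Its tests are correct, so the vertices it passes in an absorption are its descendants and are not dirty. The leaders of their cores are therefore in the tree of $A$. These leaders were low roots and were not suspect, so their cores are sound by induction on time. The argument above applies. □

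**Lemma 3** *Let a reliable root be in case (e) during the release of $e$. Then it holds an arc $f$, and every other arc leaving its core is rejected. If the head of $f$ is in the core, then the search is the backward one, $f=e$, and $q(e)$ is not in the core.*

*Proof.* By soundness, the only arc that can leave the core without being rejected is a held arc. Also, a pending arc with its tail in the core is always in the list or held, and only released arcs are held. Since the list is empty, the core contains the tail of no unreleased arc. It does not contain $\rho$ either.

Suppose that no arc is held, or that the held arc has its head in the core. Then no arc of $H$ leaves the core. By Lemma 1, the core contains the tail of an arc that was unreleased before the current release. This arc must be $e$, which is therefore held.

In the forward search the head of $e$ would then be in the core, contrary to Property 4. In the backward search, Property 4 shows that $q(e)$ is not in the core. □

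When a reliable root adds an arc $f$ to $K$, we call its core at that time the *certificate* $C_f$. Rejected arcs never enter $K$. In the orientation of the search, $f$ is therefore the only arc of the final set $K$ that leaves $C_f$.

NOTATION: $s$ is the number of suspect vertices and $d$ the number of vertices that are ever high, both summed over the two searches.

**Lemma 4** *The forward search creates no virtual arcs. There are at most $gs$ false shortcuts, and $|Q|\le g^2s$. If the forward search has an exact start, then $Q=\emptyset$. The output $K\cup Q$ is strongly connected.*

*Proof.* The first claim follows from Lemma 3. By Lemma 2, only suspect low roots make false shortcuts. Each shortcut decides an arc $f$ with its tail in the core, so a low root makes fewer than $g$ of them. By the exception in case (c), a false shortcut decides fewer than $g$ arcs. Since $Q$ comes only from false shortcuts, the next claims follow.

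For the rest of the proof we use the orientation of $G$. Let $K^*$ be $K$ together with an arc from the tail of $f$ to the tail of $f'$ for every false shortcut. For a shortcut that is not false, Lemma 1 gives a path in $K$ between these two vertices, through $A$. By induction on the shortcuts:

> (∗) When no shortcut is in progress, $K^*$ has a path from $q(e)$ to the tail of $e$, for every pending arc $e$.

Arcs are decided from the last to the first, so such a path also exists for $e$ while it is being decided.

A virtual arc of the backward search goes from $q(e)$ to a root whose core contains the tail of $e$. By (∗), Lemma 1 and induction, every virtual arc can be replaced by a path in $K^*$. At the end of the pass all arcs are released in both searches, so $K^*$ is strongly connected by Lemma 1.

It remains to replace the arc of each false shortcut by a path in $K\cup Q$. We do so in chronological order. If the tail of $f$ is a descendant of $A$ in the final forest, Lemma 1 gives a path in $K$. Otherwise, the arcs decided by the shortcut are in $Q$. By (∗), they are joined to one another, and to the tail of $f'$, by paths that use only $K$ and earlier false shortcuts. □

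### 3.5 Running Time

We first bound the work of a low root, reliable or not. It meets fewer than $g$ arcs of $G$, each a constant number of times. When it repeatedly waits on account of the same item, the ranks of the awaited roots increase strictly. Each item thus causes $O(h)$ climbs of length $O(h)$. A low root therefore takes $O(g^3)$ time, apart from the work of the backward search inside shortcuts, and makes $O(g^4)$ comparisons.

**Lemma 5** *A pass takes $O(n+g^3s+h^2d)$ steps, each of which is a constant-time operation or a union or find on at most $d$ elements. A search with a rough start has at most $3n/g+(g+1)s$ high vertices. In a search with an exact start, only the initial roots are high.*

*Proof.* Suspect low roots cost $O(g^3s)$, so we consider reliable roots.

Raising a rank to $j$ in case 3 uses up two roots of rank $j-1$. Hence at most $n/2^j$ vertices of a search reach a rank $j\le h$ in this way, and at most $d/2^i$ reach rank $h+i$. If $r(v)$ is the final rank of $v$, then
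$$\sum_{v\ne\rho}(r(v)+1)^2=O(n+h^2d).\tag{1}$$

Consider the consecutive climbs that a root $A$ makes for one item. They form a sequence of waits, for roots of increasing ranks, that ends with a link, a promotion or an absorption.

If it ends with a link or a promotion, its cost is $O((r(A)+1)^2)$. Each of these events happens to $A$ at most once.

Suppose that it ends with an absorption whose last passed vertex is $z$. The core of $A$ did not change during the waits, so every awaited root is passed in the final climb. The whole sequence then costs $O((r(z)+1)^2)$. By Lemma 2, $z$ ceases to be a leader, which happens at most once in each partition. An absorption that passes no vertex is preceded by no wait, and deletes an item at constant cost.

There are $O(n)$ insertions of items in lists. Each arc of $G$ is inserted once in each partition at the start, and at most once more on being decided. Each link returns at most one held arc. By Lemma 3, an item created in case (e) has its head outside the core. It therefore leads to a link, a promotion, or the absorption of another core.

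Each rest ends with a release or a promotion. We keep the pending arcs of each ear in a linked list, and charge the counting and checking in case (c) to the arcs decided by the shortcut. Together with (1), this proves the time bound.

Finally we count promotions. The low cores of promoted roots are never merged again, so they are disjoint. At most $2n/g$ promotions are thus due to out-degrees. At most $n/g$ are due to ranks, and at most $s$ concern suspect roots.

Any other promotion is that of a reliable root in case (e). By Lemma 3 it occurs in the backward search. In the orientation of $G$, no arc of $K$ enters the core, which contains the tail of $e$ but not $q(e)$. By (∗), the arc of a false shortcut enters the core. There are therefore at most $gs$ such promotions. □

The tests that are made depend on earlier errors. The next proof takes this dependence into account.

**Lemma 6** *The expected value of $s$ is $O(ng^7/\sqrt{\log n})$.*

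*Proof.* Let $t=\lceil\sqrt w\rceil$. Fix a vertex $v$ and the colors of all other vertices. Consider the execution in which $v$ has a special color of its own. The real execution coincides with it until $v$ is first compared with a vertex of the same real color.

The first $t$ comparisons involving $v$ in the special execution do not depend on the real color of $v$. The probability that $v$ is tainted by one of its first $t$ comparisons is therefore at most $t/w$.

Every execution makes $O(ng^4)$ comparisons, so $O(ng^4/t)$ vertices take part in more than $t$ of them. The expected number of tainted vertices is thus $O(ng^4/\sqrt w)$.

An absorption by a low root merges at most $h+1$ cores of fewer than $g$ members each. A tainted vertex therefore accounts for at most $(h+1)g$ dirty vertices in each search. Since ranks increase towards the root, a dirty vertex makes at most $h+1$ vertices suspect. As $h\le g$, the bound follows. □

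## 4 Minimal Strongly Connected Subgraphs

### 4.1 Minimal Subgraphs: A Deterministic Algorithm

**Theorem 1** *A minimal strongly connected spanning subgraph of a strongly connected graph can be found deterministically in time $O(m+n\alpha(n))$.*

*Proof.* Reduce the graph to at most $2n$ arcs. Run one pass with $M=\emptyset$, $h=1$ and two exact starts. There are no low roots, so no colors are needed and $Q=\emptyset$. The output is strongly connected by Lemma 4. Every arc in it has a certificate, and is therefore a bridge. The time follows from Lemma 5 and Property 3. □

### 4.2 Minimal Subgraphs: Mandatory Arcs with Few Sinks

From now on, $g$ is the least power of two that is at least $\max(2,\log\log n)$. Both $h^2$ and $\log^*n$ are $O(g)$. By Lemma 5 and Property 3, a pass takes time
$$O(n+g^3s+gd).\tag{2}$$
By Lemma 6, for every constant $k$,
$$\mathbb E[g^ks]=O(n).\tag{3}$$
Each pass uses fresh colors.

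**Lemma 7** *Let $G$ be strongly connected with at most $2n$ arcs, and let $M\subseteq G$ have $\sigma$ sinks. In expected time $O(n+g\sigma)$ we can find a strongly connected spanning subgraph that contains $M$ and in which every arc outside $M$ is a bridge.*

*Proof.* Run a pass with an exact forward start and a rough backward start. Here $d\le\sigma+3n/g+(g+1)s$, so the expected time is $O(n+g\sigma)$. Since $Q=\emptyset$, the set $K$ is strongly connected. The arcs added by reliable roots are bridges of $K$. At most $gs$ other arcs are added.

Let $M'$ consist of $M$ and all bridges of $K$, found by Property 2. Unless $M'$ is strongly connected, each of its sinks is left by an arc of $K\setminus M'$, and each of its sources is entered by one. Hence $M'$ has at most $gs+1$ sinks and at most $gs+1$ sources.

Run a pass on the graph $K$, with mandatory arcs $M'$ and two exact starts. It takes time $O(n+g^2s)$, where $s$ still refers to the first pass. All arcs it adds are bridges of its output, and so are the arcs of $M'\setminus M$. □

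### 4.3 Minimal Subgraphs: The General Case

We begin with a pass on $G$ with $M=\emptyset$ and two rough starts. In this section $K$, $Q$, $s$ and $d$ refer to this pass, and all arcs have the orientation of $G$. Let $G_1=K\cup Q$. We single out three sets of arcs:

- $E^+$ contains the arcs added by high roots of the forward search;
- $E^-$ contains the arcs added by high roots of the backward search;
- $F$ contains $Q$, the arcs added by suspect low roots, and the arcs added by other low roots whose certificate contains an end of an arc of $Q$.

Every other arc of $G_1$ is a bridge of $G_1$, because no arc of $Q$ touches its certificate.

In each search, the low cores containing a given vertex are nested. A low core is used for adding an arc only while its total out-degree is less than $g$. Each vertex is therefore in the certificates of fewer than $g$ arcs added by the low roots of a search. By Lemma 4, $|F|=O(g^3s)$.

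The sets $E^+$ and $E^-$ may contain many redundant arcs, because one arc of $Q$ may cross many nested certificates. We show that Lemma 7 can deal with these two sets in turn.

**Lemma 8** *The graph $G_1\setminus E^+$ has at most $d+1$ sinks.*

*Proof.* Let $Z$ be a sink other than the whole vertex set. Some arcs of $G_1$ leave $Z$, and all of them are in $E^+$. Let $f$ be the first of them to be added to $K$, and let $A$ be the high root that added it.

Just before this addition, the tail of $f$ was a descendant of $A$. It therefore reached $A$ in $K$, by Lemmas 1 and 4. No arc of $K$ left $Z$ at that time, so $A\in Z$. Every such sink thus contains a high vertex. □

Apply Lemma 7 to $G_1$ with mandatory arcs $G_1\setminus E^+$. Let $G_2$ be the result and $B$ its set of bridges. Then $G_2\setminus B\subseteq E^-\cup F$.

**Lemma 9** *The graph $B$ has at most $2d+2|F|+1$ sinks.*

*Proof.* Let $U=(G_2\setminus B)\cap E^-$. Each $f\in U$ is the only arc of $K$ entering its certificate $C_f$, so different arcs of $U$ have different certificates.

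These certificates are high cores of the backward search at various times. Any two of them are therefore nested or disjoint, and they form a forest under inclusion. Each contains a high vertex, so this forest has at most $d$ leaves. Call a certificate *special* if it is maximal or has a sibling in this forest. There are at most $2d$ special certificates.

At most $2|F|$ sinks of $B$ contain an end of an arc of $F$. Let $Z$ be any other sink, different from the whole vertex set. We show that some arc leaving $Z$ has a special certificate, which proves the lemma.

The arcs of $G_2$ leaving $Z$ are not bridges, so there are at least two of them, $f$ and $f'$. Both are in $U$. Suppose that neither $C_f$ nor $C_{f'}$ is special. Each is then the only child of its parent in the inclusion forest. Let these parents be $P$ and $P'$.

Write $P=C_u$, with $u\in U$. The head of $f$ is in $P$ and $f\ne u$, so the tail of $f$ is in $P$ too. Hence $Z$ meets $P$. The set $Z$ is strongly connected by bridges that are not in $Q$. None of these arcs enters $P$, because the only arc of $K$ that does is $u$, which is not a bridge. Therefore $Z\subseteq P$. In the same way, $Z\subseteq P'$.

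The sets $P$ and $P'$ intersect, so we may assume that $P\subseteq P'$. If $P=P'$, its only child would be both $C_f$ and $C_{f'}$, which is impossible. Otherwise $P$ is contained in the only child $C_{f'}$ of $P'$. The tail of $f'$ then lies in $Z\subseteq C_{f'}$, although $f'$ enters $C_{f'}$. This is again a contradiction. □

**Theorem 2** *On a word RAM, a minimal strongly connected spanning subgraph of a strongly connected graph can be found by a Las Vegas algorithm in expected time $O(m+n)$.*

*Proof.* Reduce the graph to at most $2n$ arcs, and compute $G_1$, $G_2$ and $B$. Apply Lemma 7 to $G_2$ with mandatory arcs $B$. The result is strongly connected. Its arcs outside $B$ are bridges by that lemma, and those of $B$ remain bridges. It is therefore minimal, whatever the colors are.

Condition on the first pass. By (2) and Lemmas 7, 8 and 9, the expected total time is
$$O(m+n+g^3s+gd+g|F|).$$
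We have $d=O(n/g+gs)$ by Lemma 5, and $|F|=O(g^3s)$. The bound is thus $O(m+n+g^4s)$, whose expectation is $O(m+n)$ by (3). □

## 5 Finding an I.E.S.

Let $\Pi$ be a consistent 2CNF formula. A literal is *implied* if $\Pi$ entails it, *refuted* if $\Pi$ entails its negation, and *free* otherwise. Along a path of the implication graph, the refuted literals come first, then the free ones, and then the implied ones.

Let $\Pi_0$ be the set of clauses containing only free literals. Every other clause contains an implied literal [Lib05, Lemma 8].

The *transitive reduction* of an acyclic graph consists of the arcs $x\to y$ for which there is no other path from $x$ to $y$. It is the only minimal subgraph with the same reachability relation [AGU72].

**Lemma 10** *Let $O(n)$ pairs $(X_i,Y_i)$ of sets of literals be given, of total size $O(m+n)$. Linear time and one transitive reduction suffice to determine, for all $i$, which literals of $Y_i$ are reachable from $X_i$. The reduced graph has $O(n)$ vertices and $O(m+n)$ arcs.*

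*Proof.* Contract the strongly connected components of the implication graph. For every resulting vertex $y$, add a new vertex $y'$ and the arc $y\to y'$. For every $i$, add a vertex $p_i$ with arcs to the vertices of $X_i$ and to $y'$ for all $y\in Y_i$. The graph is acyclic. The arc $p_i\to y'$ is missing from its transitive reduction exactly when $y$ is reachable from $X_i$. □

By Property 1, one use of this lemma, with the pairs $(\{\neg a\},\{a\})$, finds all implied literals.

### 5.1 Finding an I.E.S.: Clauses not Containing Implied Literals

**Lemma 11** *An I.E.S. of $\Pi_0$ can be found within the time of Theorem 1 or of Theorem 2, plus one transitive reduction.*

*Proof.* The formula $\Pi_0$ implies no literal. By Property 1, a subset is equivalent to it exactly when the two implication graphs have the same reachability relation.

The strongly connected components come in pairs $C$ and $\neg C$, which differ because $\Pi_0$ is consistent. A clause with one arc inside $C$ has its other arc inside $\neg C$. For one component of each pair, find a minimal strongly connected spanning subgraph and keep its clauses.

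Contract the components and compute the transitive reduction. Being unique, it contains $C\to D$ exactly when it contains $\neg D\to\neg C$. These are different arcs, since an arc $C\to\neg C$ would make a literal implied. Keep one clause for each such pair.

The kept clauses preserve reachability. Removing a clause of the first kind breaks a component. Removing one of the second kind destroys all paths from $C$ to $D$. □

### 5.2 Finding an I.E.S.: Clauses Containing Implied Literals

Let $J$ be the implication graph restricted to the implied literals, and let $C$ be a source of $J$.

**Definition 4** *A seed of $C$, with ends $b,c\in C$, is either a clause $b\vee c$ of $\Pi$, or two clauses $b\vee u$ and $c\vee v$ of $\Pi$ such that $u$ and $v$ are free and $u\leadsto\neg v$. The ends may coincide.*

Together with $\Pi_0$, a seed entails $b\vee c$.

**Lemma 12** *Every source of $J$ has a seed. Seeds for all sources can be found in linear time plus two transitive reductions.*

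*Proof.* Take $a\in C$ and a path from $\neg a$ to $a$. Its implied literals are in $C$, because $C$ is a source. By symmetry, its refuted literals are in $\neg C$. If the path has no free literal, its arc from $\neg C$ to $C$ gives a seed of one clause. Otherwise, the arc leaving $\neg C$ and the arc entering $C$ give a seed of two clauses. These clauses differ, since $u\leadsto\neg u$ is impossible for a free literal $u$.

Seeds of one clause are found by inspection. For each remaining source $C$, let $N_C$ be the set of free literals that share a clause with a literal of $C$. Lemma 10, applied to the pairs $(N_C,\neg N_C)$, gives a literal $v\in N_C$ such that $\neg v$ is reachable from $N_C$. Applied to the pairs $(\{v\},\neg N_C)$, it gives $u\in N_C$ with $v\leadsto\neg u$. This is equivalent to $u\leadsto\neg v$. □

**Lemma 13** *Given vertices $b,c$ of a strongly connected graph, a minimal subgraph in which they reach each other can be found in linear time.*

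*Proof.* If $b=c$, take this vertex alone. Otherwise take a simple path $P$ from $b$ to $c$. By breadth-first search with lengths $0$ and $1$, find a simple path $R$ from $c$ to $b$ with the fewest arcs outside $P$. In $P\cup R$, each of those arcs is necessary for $c$ to reach $b$.

The arcs of $R$ outside $P$ form detours between vertices of $P$, with disjoint interiors. Every detour goes backwards along $P$, since it could otherwise be replaced by a part of $P$. Every arc of $P$ is therefore necessary for $b$ to reach $c$. □

**Theorem 3** *An I.E.S. of a consistent 2CNF formula can be found in expected time $O(m+n)$, or in deterministic time $O(m+n\alpha(n))$, plus four transitive reductions of acyclic graphs with $O(n)$ vertices and $O(m+n)$ arcs.*

*Proof.* Find the implied literals. Let $\Pi'$ consist of:

1. the I.E.S. of $\Pi_0$ given by Lemma 11;
2. a seed for each source $C$ of $J$;
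3. for each source $C$, the clauses of the subgraph $W_C$ of $C$ that Lemma 13 gives for the ends of its seed;
4. the clauses of a forest in $J$ that grows from the subgraphs $W_C$ and enters each remaining implied literal exactly once.

This takes the stated time.

For each seed, $\Pi'$ entails $b\vee c$ and the equivalence of $b$ and $c$. It therefore entails both, and then all implied literals. Since it also entails $\Pi_0$, it is equivalent to $\Pi$.

We now prove irredundancy. Paths between free literals use only clauses of $\Pi_0$. By Property 1, the clauses of the first kind remain irredundant in $\Pi'$. A clause of the fourth kind gives the only arc of $\Pi'$ entering some implied literal, which is no longer entailed without it.

For the other two kinds, let $a$ be a vertex of $W_C$. Consider a path from $\neg a$ to $a$ in a subset of $\Pi'$. Only the seed of $C$ gives arcs entering $W_C$ or leaving $\neg W_C$. If the seed is $b\vee c$, the path uses $\neg b\to c$ or $\neg c\to b$. If the seed has two clauses, the path leaves $\neg W_C$ by one and enters $W_C$ by the other, since no free literal reaches its negation.

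In both cases the subset contains the whole seed. Moreover, both $b$ and $c$ reach $a$ by arcs of $W_C$ present in the subset: one by the last part of the path, and the other by the mirror image of its first part.

Applying this to $a=b$ and to $a=c$, an equivalent subset of $\Pi'$ must contain the seed and keep $b$ and $c$ reachable from each other. By the minimality of $W_C$, it must contain all clauses of $W_C$. □

The transitive reductions cannot be avoided. Given an acyclic graph, take the clause $\neg x\vee y$ for each arc $x\to y$. The only I.E.S. of this formula is the transitive reduction of the graph. Finding an I.E.S. of a consistent 2CNF formula is therefore equivalent, under randomized linear-time reductions with a constant number of calls, to its acyclic special case.

## A Notations

| Symbol | Meaning |
|---|---|
| $\rho$ | the vertex where the ear decomposition starts |
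| $M$, $K$, $Q$ | mandatory arcs, kept arcs, arcs restored by the repair |
| $q(e)$ | head of the previous pending arc of the ear, or first vertex of the ear |
| $g=2^h$ | bound on the total out-degree of the core of a low root |
| $s$, $d$ | numbers of suspect and of high vertices |
| $C_f$ | certificate of the arc $f$ |
| $\Pi_0$ | clauses containing only free literals |
| $J$ | implication graph on the implied literals |

## References

[AGU72] A. Aho, M. Garey, and J. Ullman. The transitive reduction of a directed graph. *SIAM Journal on Computing*, 1(2):131–137, 1972.

[APT79] B. Aspvall, M. Plass, and R. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters*, 8(3):121–123, 1979.

[Blo70] B. Bloom. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 13(7):422–426, 1970.

[DB05] V. Dubois and C. Bothorel. Transitive reduction for social network analysis and visualization. In *Proceedings of the IEEE/WIC/ACM International Conference on Web Intelligence (WI'05)*, 2005.

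[GKR+91] P. Gibbons, R. Karp, V. Ramachandran, D. Soroker, and R. Tarjan. Transitive compaction in parallel via branchings. *Journal of Algorithms*, 12(1):110–125, 1991.

[GT85] H. Gabow and R. Tarjan. A linear-time algorithm for a special case of disjoint set union. *Journal of Computer and System Sciences*, 30(2):209–221, 1985.

[HKRT95] X. Han, P. Kelsen, V. Ramachandran, and R. Tarjan. Computing minimal spanning subgraphs in linear time. *SIAM Journal on Computing*, 24(6):1332–1358, 1995.

[ILS12] G. Italiano, L. Laura, and F. Santaroni. Finding strong bridges and strong articulation points in linear time. *Theoretical Computer Science*, 447:74–84, 2012.

[KC26] O. Kullmann and E. Clewer. Simple minimally unsatisfiable subsets of 2-CNFs. arXiv:2603.10944, 2026.

[KST02] H. Kaplan, N. Shafrir, and R. Tarjan. Meldable heaps and Boolean union-find. In *Proceedings of the Thirty-fourth ACM Symposium on Theory of Computing (STOC'02)*, 2002.

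[Lib05] P. Liberatore. Redundancy in logic II: 2CNF and Horn propositional formulae. arXiv:cs/0506074, 2005.

[MT69] D. Moyles and G. Thompson. An algorithm for finding a minimum equivalent graph of a digraph. *Journal of the ACM*, 16(3):455–460, 1969.

[Sim90] K. Simon. Finding a minimal transitive reduction in a strongly connected digraph within linear time. In *Graph-Theoretic Concepts in Computer Science (WG'89)*, LNCS 411, 1990.

[SS05] R. Seidel and M. Sharir. Top-down analysis of path compression. *SIAM Journal on Computing*, 34(3):515–525, 2005.

[Tar75] R. Tarjan. Efficiency of a good but not linear set union algorithm. *Journal of the ACM*, 22(2):215–225, 1975.

[Tar77] R. Tarjan. Finding optimum branchings. *Networks*, 7(1):25–35, 1977.
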